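# Contextual Bandits with Random Projection: Sampling Succeeds Where Optimism Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CBRAP algorithm projects high-dimensional contexts to $m$ dimensions at random and then plays optimistically. Its known regret bound has a linear term whose slope does not decrease with $m$. We ask whether the projection or the optimism is responsible, and show that the two can be separated exponentially. Take $K$ fixed arms with arbitrary contexts, one with mean payoff $\Delta$ and the rest with mean zero. CBRAP can have linear regret, for every confidence width, unless $m=\Omega(K/\log K)$. Thompson sampling, with the same projection and the same estimator, has regret polylogarithmic in the horizon once $m\ge C\Delta^{-2}\log K$, and this dimension is optimal for it. For one-hot contexts we extend the separation to all nonnegative payoff vectors with bounded $\ell^1$ norm and a gap. In both settings Thompson sampling tolerates approximation errors far above the level $\Delta/\sqrt m$ required by existing guarantees for misspecified linear bandits.

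## 1 Introduction

In a multi-armed bandit, a learner chooses arms one at a time and sees only the payoffs of its own choices (Robbins, 1952). In a linear bandit, each arm has a context vector and its mean payoff is linear in that vector. The two standard algorithms share a least-squares estimate and differ in how they explore. One adds a confidence width (Chu et al., 2011; Abbasi-Yadkori et al., 2011). The other adds a Gaussian sample (Agrawal and Goyal, 2013).

Both are expensive in high dimension. Yu et al. (2017) therefore proposed CBRAP, which runs the optimistic rule on a random $m$-dimensional projection of the contexts. The corrected analysis of Yu (2019) gives regret $\widetilde O(m\sqrt T+\epsilon\sqrt m\,T)$, where $\epsilon$ is the error that the projection causes in inner products. Since $\epsilon$ is of order at least $1/\sqrt m$ there, the second term is of order $T$ for every $m$.

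Later work suggests that the projection is at fault, because the factor $\sqrt m$ is a general price of approximately linear payoffs (Du et al., 2020; Lattimore et al., 2020). Those lower bounds, however, only show that the best arm takes a long time to find. They leave open whether a least-squares learner ever finds it.

In this paper we show that the answer depends on the exploration rule. We write TSRAP for CBRAP with its confidence width replaced by a Gaussian sample. Our contributions are as follows.

- **Optimism permits almost no compression.** On a noiseless instance with one rewarding arm and constant gap, CBRAP with probability $0.9$ never plays that arm if $m\le cK/\log K$ (Theorem 1).
- **Sampling works at the Johnson–Lindenstrauss dimension.** For arbitrary contexts with one rewarding arm, TSRAP has regret polylogarithmic in $T$ at dimension $\Theta(\Delta^{-2}\log K)$, and can fail below it (Theorem 2). The upper bound holds for any features with error $\epsilon\le\Delta/300$.
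- **The other payoffs need not vanish.** For one-hot contexts with bounded total payoff and a constant gap, a polylogarithmic dimension gives regret $\widetilde O(K^2)$ (Theorem 3). Gaussian CBRAP needs a polynomial dimension on this class too.

## 2 Preliminary and Related Work

We fix notation and tools, describe the model and the projection, and then review earlier results.

### 2.1 Notations and Concentration Inequalities

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|z\|_V^2=z^\top Vz$. The standard basis vectors are $e_a$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We use the following facts, for $x\ge1$.

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $z_s$ be predictable, let $\eta_s$ be conditionally $R$-sub-Gaussian, and let $V_t=\lambda I+\sum_{s\le t}z_sz_s^\top$. With probability $1-e^{-x}$, for all $t$,
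$$\Big\|\sum_{s\le t}\eta_sz_s\Big\|_{V_t^{-1}}^2\le R^2\big(\log\det(V_t/\lambda)+2x\big).$$

**(F2)** (Freedman, 1975.) Fix $\rho\in(0,1]$ and an adapted sequence of events. Consider the number that have occurred by time $t$, and the sum of their conditional probabilities up to time $t$. With probability $1-e^{-x}$, for all $t$, each is at most $1+\rho$ times the other plus $Cx/\rho$.

**(F3)** (Pinelis, 1994.) A Hilbert-space martingale that starts at zero and has increments of norm at most $b$ has norm at most $Cb\sqrt{tx}$ at time $t$, with probability $1-e^{-x}$.

**(F4)** (Tropp, 2012.) A sum $Z$ of independent positive semidefinite $d\times d$ matrices of norm at most $b$ satisfies $\|Z\|\le C(\|\mathbb EZ\|+b(x+\log d))$ with probability $1-e^{-x}$.

### 2.2 Contextual Bandits with Linear Payoffs

There are $K\ge3$ arms with contexts $x_a\in\mathbb R^n$, $\|x_a\|\le1$, which are the same in every round. Arm $a$ has mean $\mu_a=\langle x_a,\theta^*\rangle$. In round $t$ the learner plays $a_t$ and receives $\pi_t=\mu_{a_t}+\eta_t$, where $\eta_t$ is $R$-sub-Gaussian given everything before it. The regret is
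$$\mathrm{Regret}(T)=\sum_{t\le T}\big(\max_a\mu_a-\mu_{a_t}\big).$$
Throughout, $\delta\in(0,1/2)$ and $L=\log(KT/\delta)$.

### 2.3 Random Projection

The learner uses $z_a=Mx_a$, where $M\in\mathbb R^{m\times n}$ is drawn after the instance is fixed. Its entries are independent and either $N(0,1/m)$ (SG) or uniform on $\pm1/\sqrt m$ (RS). Both choices have the following properties.

**(F5)** (Achlioptas, 2003; Kabán, 2015.) For fixed $u,v$ in the unit ball and $1\le x\le m$, we have $|\langle Mu,Mv\rangle-\langle u,v\rangle|\le C\sqrt{x/m}$ with probability $1-e^{-x}$.

**(F6)** (Vershynin, 2018, Theorem 4.6.1.) Any fixed $k\ge Cm$ columns of $M$ satisfy $\frac12I\preceq\frac mk\sum_a(Me_a)(Me_a)^\top\preceq2I$ with probability $0.995$.

### 2.4 Related Work

Kuzborskij et al. (2019) analyze both exploration rules with deterministic sketches. Their bounds degrade with the spectral tail of the design matrix. Wen et al. (2024) control that tail by letting the sketch grow, up to the rank if necessary. Our sketch is fixed and can be exponentially smaller than the rank.

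Ghosh et al. (2017) show that misspecification can make optimism suffer linear regret. For uniform error $\epsilon$ and gap $\Delta$, the closest positive result is that of Zhang et al. (2023), who remove the linear term when $\epsilon=\widetilde O(\Delta/\sqrt m)$. Liu et al. (2023) allow errors proportional to the gaps, with a ratio that shrinks with the dimension. A random projection with error of order $1/\sqrt m$ does not meet these conditions. Banerjee and Gopalan (2023) identify heavily misspecified instances on which LinUCB still succeeds. Our classes contain instances on which it fails.

Lattimore et al. (2020), following Du et al. (2020), show that any algorithm may need $\exp(\Omega(m\epsilon^2/\Delta^2))$ rounds. Their instances have one rewarding arm. Lemma 2 shows that Thompson sampling solves every such instance with $\epsilon\le\Delta/300$, with an extra factor $\log K$ in the exponent.

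In well-specified models, the known worst-case comparison favors optimism (Hamidi and Bayati, 2020). We know of no earlier separation of the two rules by the projection dimension they need.

## 3 The TSRAP Algorithm

### 3.1 Overview of TSRAP

TSRAP is the linear Thompson sampling of Agrawal and Goyal (2013), applied to projected contexts. It differs from CBRAP in one line.

> **Algorithm 1.** Input: $m$, $\beta>0$, $\lambda\ge1$.
>
> Draw $M$ and set $z_a=Mx_a$, $V_0=\lambda I$. For $t=0,\dots,T-1$:
>
> 1. Set $\hat\theta_t=V_t^{-1}\sum_{s\le t}\pi_sz_{a_s}$.
> 2. Compute an index for each arm.
>    - CBRAP: $U_a=\langle\hat\theta_t,z_a\rangle+\beta\|z_a\|_{V_t^{-1}}$.
>    - TSRAP: $U_a=\langle\hat\theta_t+\beta V_t^{-1/2}g,\ z_a\rangle$, for one fresh $g\sim N(0,I_m)$.
> 3. Play $a_{t+1}=\arg\max_aU_a$, breaking ties in a fixed order.
> 4. Set $V_{t+1}=V_t+z_{a_{t+1}}z_{a_{t+1}}^\top$.

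The original CBRAP has $\lambda=1$. We omit time subscripts when they are clear, and write $n_a$ for the number of plays of arm $a$ so far. Then
$$\hat\theta=\bar\theta+V^{-1}\xi,\qquad \bar\theta=V^{-1}\sum_an_a\mu_az_a,\qquad \xi=\sum_s\eta_sz_{a_s}.$$

Suppose that $\|z_a\|\le2$ for all $a$ and that $\beta\ge\max\{1,C_0R\sqrt{mL}\}$, for a large constant $C_0$. By (F1) and Gaussian tails, with probability $1-\delta/4$ TSRAP satisfies, in all rounds and for all arms,
$$\|\xi\|_{V^{-1}}\le CR\sqrt{mL}\le\frac\beta{10},\qquad |U_a-\langle\bar\theta,z_a\rangle|\le C\beta\sqrt L\,\|z_a\|_{V^{-1}}.\tag{1}$$

## 4 Theoretical Analysis

### 4.1 Optimism

Until it sees a nonzero payoff, CBRAP maximizes $\|z_a\|_{V_t^{-1}}$, whatever positive widths it uses. We call the infinite sequence produced by this rule the *cold run*. It is the design algorithm of Wynn (1970), and the next lemma adapts the classical determinant argument for it.

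Suppose that the $z_a$ span $\mathbb R^m$. Let $B\succ0$ maximize $\det B$ subject to $\ell_a:=z_a^\top Bz_a\le1$ for all $a$. Put
$$D_t=\lambda\operatorname{tr}B+m\log\big(1+t\max_a\|z_a\|^2\big).$$

**Lemma 1.** *For every $t\ge1$, the cold run satisfies*
$$\sum_{s\le t}(1-\ell_{a_s})\le D_t,\qquad 1-\ell_{a_{t+1}}\le C\sqrt{mD_t/t}.$$

*Proof.* Let $\tilde V_t=B^{1/2}V_tB^{1/2}$, $d_t=(\det\tilde V_t)^{1/m}$ and $q_t=\max_a\|z_a\|^2_{V_t^{-1}}$. The matrix $V_t^{-1}/q_t$ satisfies the constraints defining $B$, so $q_td_t\ge1$. Using $\log(1+q)\ge q/(1+q)$ twice,
$$d_{t+1}=d_t(1+q_t)^{1/m}\ge d_t+\frac1{m(1+q_t)}\ge d_t+\frac{1-\log(1+q_t)}m .$$
Hence $md_t\ge t-\log\det(V_t/\lambda)$. Since $\operatorname{tr}\tilde V_t=\lambda\operatorname{tr}B+\sum_{s\le t}\ell_{a_s}$,
$$(\operatorname{tr}\tilde V_t-md_t)+\sum_{s\le t}(1-\ell_{a_s})\le D_t .$$
Both terms are nonnegative, which proves the first claim.

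For the second we may assume that $mD_t/t$ is below a small constant, so $md_t\ge t/2$. The eigenvalues $y_i$ of $\tilde V_t/d_t$ have product one. Therefore $\sum_i(y_i-1-\log y_i)\le D_t/d_t\le2mD_t/t$, and $|y_i-1|\le C\sqrt{mD_t/t}$. So $d_t\|z_a\|^2_{V_t^{-1}}$ equals $\ell_a$ up to a factor $1\pm C\sqrt{mD_t/t}$, for every $a$. Some arm has $\ell_a=1$, and the claim follows. ∎

**Theorem 1.** *Let $n=K$ be even and let the payoffs be noiseless. Consider either of the following cases.*

*(a) Half of the arms have $x_a=e_a$. The others, called short, have $x_a=e_a/20$. The matrix is SG or RS, and $m(\lambda+\log K)\le cK$.*

*(b) All arms have $x_a=e_a$. The matrix is SG, and $m^2(\lambda+\log K)\le cK$.*

*Then there is an arm $j$, short in case (a), with the following property. If $\theta^*=e_j$, then with probability at least $0.9$ CBRAP never plays $j$, for any sequence of positive widths. On this event its regret is $T/20$ in case (a) and $T$ in case (b), for every $T$.*

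*Proof.* CBRAP follows the cold run until it plays $j$. By averaging over $j$, it suffices to show that the cold run visits an expected fraction at most $0.1$ of the eligible arms.

With probability $0.99$, (F6) holds for both halves of the columns. On this event, averaging $\ell_a\le1$ over a half with $x_a=e_a$ gives $\operatorname{tr}B\le2m$. Also $\max_a\|z_a\|^2\le2K$. Thus $D:=D_{K^3}\le Cm(\lambda+\log K)$. Since $D_t/t$ decreases, Lemma 1 gives the following for every $\gamma>C\sqrt{mD/K^3}$:
$$\text{at most } D/\gamma \text{ arms with }\ell_a\le1-\gamma\text{ are ever visited.}\tag{2}$$

(a) By (F6), the average of $\ell_a$ over short arms is at most $2\operatorname{tr}B/(400m)\le0.01$. So at most 2% of them have $\ell_a>1/2$. By (2) with $\gamma=1/2$, at most another 2% are visited when $c$ is small.

(b) Let $B^{(a)}$ be the maximizer with arm $a$ deleted, and let $\ell_a'=z_a^\top B^{(a)}z_a$. Some set of at most $m(m+1)/2$ constraints determines $B$ (John, 1948), and it contains every arm with $\ell'_a>1$. All other arms have $\ell_a=\ell'_a$.

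Since $z_a$ is independent of $B^{(a)}$, the probability that $1-\gamma<\ell'_a\le1$ is at most the total variation distance between $z_a$ and $z_a/\sqrt{1-\gamma}$. By Pinsker's inequality this is at most $0.01$ when $\gamma$ is a small constant times $m^{-1/2}$. By (2), the expected fraction visited is at most $0.02+m^2/K+C\sqrt m\cdot m(\lambda+\log K)/K\le0.1$. ∎

### 4.2 Sampling with Arbitrary Contexts

The next lemma concerns arbitrary features. Its main difficulty is that least squares may rank worthless arms above the rewarding one, even after many payoffs. We show that this can account for only a small fraction of the mistakes.

**Lemma 2.** *Let $\mu_1=\Delta\in(0,1]$ and $\mu_a=0$ for $a\ne1$. Suppose that $\|z_a\|\le2$ for all $a$, and that some $\zeta$ with $\|\zeta\|\le2$ satisfies*
$$|\langle\zeta,z_a\rangle-\mu_a|\le\epsilon\le\Delta/300\quad\text{for all }a.$$
*Let $\beta\ge\max\{1,C_0R\sqrt{mL}\}$. With probability $1-\delta/2$, the number of rounds in which TSRAP does not play arm 1 is at most*
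$$C\,K^{Cm\epsilon^2/\Delta^2}\big(\lambda\beta^2m^3L^3/\Delta^2\big)^2 .$$

*Proof.* Call such a round a *miss*. Define
$$W=V-n_1z_1z_1^\top,\qquad \Phi=\frac1{z_1^\top W^{-1}z_1},\qquad \alpha_a=\Phi\,z_a^\top W^{-1}z_1,\qquad q_a=z_a^\top W^{-1}z_a\le4 .$$
These quantities change only at misses. The Sherman–Morrison formula gives
$$\langle\bar\theta,z_a\rangle=\alpha_af,\qquad f:=\frac{\Delta n_1}{\Phi+n_1},\qquad \|z_1\|_{V^{-1}}^2=\frac1{\Phi+n_1}.\tag{3}$$
Also $\alpha_1=1$ and $\|z_a\|^2_{V^{-1}}\le q_a$.

The constants $C_1,\dots,C_4$ below are chosen in this order. Put $p_0=K^{-C_3m\epsilon^2/\Delta^2}/50$. Let $N_0$ be the least power of two above $C_4\lambda\beta^2m^3L^3/(\Delta p_0)^2$. We show that there are fewer than $N_0^2$ misses.

For a power of two $N\ge N_0$, *block $N$* consists of the rounds that start with at least $N$ and fewer than $2N$ misses. In such a round, call $a\ne1$ *ordinary* if
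$$\alpha_a\le\tfrac12\quad\text{and}\quad q_a\le\bar q:=200C_1m/N,$$
and *exceptional* otherwise. Suppose that (1) holds and that $N_0^2$ misses occur.

*Step 1: some block has at least $0.99N$ ordinary misses.* A miss on arm $a$ lowers $1/\Phi$ by $\alpha_a^2/(\Phi^2(1+q_a))$. It therefore raises $\Phi$ by at least $\alpha_a^2/5$. On the other hand, Cauchy–Schwarz gives, until the end of block $N$,
$$\Phi\le\frac{\zeta^\top W\zeta}{\langle\zeta,z_1\rangle^2}\le\frac{4(4\lambda+2\epsilon^2N)}{\Delta^2}\le\frac N{4000}.\tag{4}$$
So at most $N/200$ misses of the block have $\alpha_a>1/2$. This accounting is in the spirit of the second-order Perceptron (Cesa-Bianchi et al., 2005).

Each miss raises $\log\det W$ by $\log(1+q_a)\ge cq_a$. Hence the $q_a$ of the first $N_0^2$ misses sum to at most $Cm\log N_0$. These misses include $\log_2N_0$ complete blocks, so in one of them the sum is at most $C_1m$. That block has at most $N/200$ misses with $q_a>\bar q$, and thus at most $N/100$ exceptional misses.

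*Step 2: ordinary misses stop once $n_1\ge n^\circ:=C_2\beta\sqrt{mLN}/\Delta$.* We have $n^\circ\le N$ and $\Phi\le N$. If $n_1\ge n^\circ$, then
$$f\ge\frac{\Delta n^\circ}{2N}=\frac{C_2}2\beta\sqrt{\frac{mL}N},\qquad \frac f{\|z_1\|_{V^{-1}}}\ge\frac{\Delta n^\circ}{\sqrt{2N}}\ge\frac{C_2}2\beta\sqrt L .$$
By (1) and (3), every ordinary arm satisfies
$$U_1-U_a\ge f/2-C\beta\sqrt L\,\big(\sqrt{\bar q}+\|z_1\|_{V^{-1}}\big),$$
which is positive when $C_2$ is large.

*Step 3: before then, ordinary misses force plays of arm 1.* Fix a round of block $N$ with $n_1<n^\circ$. Let $P_{\rm ord},P_{\rm exc},P_1$ be the conditional probabilities of the three kinds of play. We claim that
$$P_{\rm ord}\le9P_{\rm exc}+P_1/p_0.\tag{5}$$
This is immediate if $P_{\rm ord}<0.9$. Otherwise, let $G$ be the set of samples $g$ such that

- an ordinary arm is played,
- $\langle V^{-1/2}g,z_1\rangle\ge\|z_1\|_{V^{-1}}/10$, and
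- $\langle V^{-1/2}g,z_a\rangle\le\sqrt{2\log(10K)}\,\|z_a\|_{V^{-1}}$ for all $a$.

These events have probabilities at least $0.9$, $0.46$ and $0.9$, so $\Pr(G)\ge1/4$. On $G$, the bound $\|\xi\|_{V^{-1}}\le\beta/10$ gives $U_1\ge f$. The largest index belongs to an ordinary arm, so it is at most $f/2+h$, where $h=C\beta\sqrt{\bar q\log K}$.

Now shift the sample by $w=3hV^{1/2}\zeta/(\beta\Delta)$. This adds $3h\langle\zeta,z_a\rangle/\Delta$ to $U_a$. It raises $U_1-U_a$ by at least $3h(\Delta-2\epsilon)/\Delta>h$ for every $a\neq1$, so arm 1 is played on $G+w$. Moreover, since $N\ge N_0$,
$$\|w\|^2\le\frac{Cm\log K}{N\Delta^2}\big(4\lambda+2\epsilon^2N+4\Delta^2n^\circ\big)\le1+\frac{C_3m\epsilon^2\log K}{\Delta^2}.$$
Cauchy–Schwarz applied to the Gaussian likelihood ratio gives $\Pr(G)^2\le e^{\|w\|^2}\Pr(G+w)$. Hence $P_1\ge p_0$, which proves (5).

*Step 4: counting.* For every block, apply (F2) with $\rho=1$ to each kind of play, restricted to rounds with $n_1<n^\circ$. With $x=CL$, all these bounds hold together with probability $1-\delta/4$.

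In the block of Step 1, those rounds contain all the ordinary misses, by Step 2. They contain at most $n^\circ+1$ plays of arm 1. Summing (5) gives
$$0.99N\le36\cdot\frac N{100}+\frac{C(n^\circ+L)}{p_0}.$$
Thus $N\le C\beta^2mL/(\Delta p_0)^2$. This contradicts $N\ge N_0$ when $C_4$ is large. ∎

**Theorem 2.** *Consider instances with arbitrary contexts, $\|\theta^*\|\le1$, one arm of mean $\Delta>0$, and all other means zero.*

*(a) Let $M$ be SG or RS with $m\ge C\Delta^{-2}\log(K/\delta)$. Let $\lambda=1$ and $\beta=\max\{1,C_0R\sqrt{mL}\}$. With probability $1-\delta$, TSRAP satisfies*
$$\mathrm{Regret}(T)\le\exp\!\big(C\Delta^{-2}\log^2(K/\delta)\big)\,(1+R)^4m^8\log^8(KT/\delta).$$

*(b) Fix $\Delta$ and let $K$ be large enough. If $M$ is SG and $m\le\Delta^{-2}(\log K)/200$, there is such an instance on which, with probability $0.9$, TSRAP never plays the rewarding arm. This holds for any $\beta$ and $\lambda$.*

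*Proof.* (a) Take $\zeta=M\theta^*$. By (F5) and a union bound, with probability $1-\delta/2$ the hypotheses of Lemma 2 hold with $\epsilon=C\sqrt{\log(K/\delta)/m}$. Substitute this value and $\beta$ into the lemma.

(b) Take $x_1=\Delta e_1$, $x_a=e_a$ for $a\neq1$, and $\theta^*=e_1$. We use the fact that a Gaussian polytope contains a large ball, which goes back to Gluskin (1989). Put $r=\frac12\sqrt{\log K}$. For large $K$, every halfspace $\{y:\langle u,y\rangle\ge r\}$ with $\|u\|=1$ has Gaussian mass at least $p=K^{-1/4}$.

A sample of size at least $Cmp^{-1}\log(1/p)$ meets all halfspaces of mass at least $p$ with probability $0.99$ (Haussler and Welzl, 1987). On this event the convex hull of $\{\sqrt m z_a:a\ne1\}$ contains the ball of radius $r$.

By Markov's inequality, $\|\sqrt mz_1\|\le5\Delta\sqrt m<r$ with probability $0.96$. Then $z_1$ is interior to the hull of the other arms. The TSRAP index is almost surely a nonzero linear function, so it is never maximized at $z_1$. ∎

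The instance of Theorem 1(a) belongs to this class, with $\Delta=1/20$. On it, sampling succeeds with $O(\log K)$ dimensions and optimism needs $\Omega(K/\log K)$.

### 4.3 Sampling with Many Rewarding Arms

When several arms pay, each one reinforces its own estimate, and the best arm must win this race. We first compare the selection probabilities of two nearly orthogonal arms.

**Lemma 3.** *Let $X_i=s_i+\langle y_i,g\rangle$ for $i\le K$, where $g$ is standard Gaussian, and let $p_i$ be the probability that $i$ is the selected maximizer. Fix $a\ne b$ and $\kappa>0$. Suppose that $|\langle y_j,y_i\rangle-\mathbf 1_{i=j}|\le\kappa$ for $j\in\{a,b\}$ and all $i$. If $d:=(s_b-s_a)_++\kappa\sqrt L\le c$, then*
$$p_b\le e^{Cd\sqrt L}p_a+e^{-10L}.$$

*Proof.* Let $u_j=y_j/\|y_j\|$, and let $Q$ be the reflection that exchanges $u_a$ and $u_b$. Let $G$ be the event that $b$ is selected and $|\langle u_a,g\rangle|,|\langle u_b,g\rangle|\le5\sqrt L$. Then $\Pr(G)\ge p_b-e^{-10L}$.

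On $G$, the vector $Qg-g$ is a multiple of $u_a-u_b$ with coefficient $O(\sqrt L)$. Replacing $g$ by $Qg$ therefore exchanges $\langle y_a,g\rangle$ with $\langle y_b,g\rangle$ and fixes the other inner products, up to errors $C\kappa\sqrt L$. Hence $X_a(Qg)\ge X_b(g)-Cd$, and $X_i(Qg)\le X_b(g)+Cd$ for all $i\ne a$.

Adding $xu_a$ raises $X_a$ by at least $(1-\kappa)x$ and every other score by at most $2\kappa x$. For a suitable $x=O(d)$, arm $a$ is thus the unique maximizer at $Qg+xu_a$. This map preserves Lebesgue measure. On $G$ it multiplies the Gaussian density by $\exp(-x\langle u_b,g\rangle-x^2/2)\ge e^{-Cd\sqrt L}$. ∎

**Theorem 3.** *Let $x_a=e_a$ and $\theta^*\in[0,1]^K$, with $\|\theta^*\|_1\le S$ for some $S\ge1$. Suppose that the best mean exceeds every other mean by at least $\Delta>0$. Let $M$ be SG or RS, and let*
$$C(S/\Delta)^4L^5\le m\le K^{1/3},\qquad \beta=(1+R)m,\qquad\lambda=\beta^2m^4 .$$
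*With probability $1-\delta$, TSRAP satisfies*
$$\mathrm{Regret}(T)\le C(1+R)^2\,mL\,K^2/\Delta^2 .$$

*Proof.* Let arm 1 be the best. Put
$$A=S/\Delta,\qquad \epsilon=\sqrt{L/m},\qquad\rho=\frac\Delta{4\mu_1}\in\Big[\frac1{4A},\frac14\Big].$$
We choose constants $C_1,C_2$, then a small $c_1$, and finally the constant in the hypothesis on $m$. The last choice makes $A^2L^2\epsilon$ as small as needed.

*Step 1: the projection.* Let $Y_a=z_az_a^\top-\|z_a\|^2I/m$. With probability $1-\delta/4$, for all $a,b$ and all $w\in\mathbb R^K$,
$$|\langle z_a,z_b\rangle-\mathbf 1_{a=b}|\le C\epsilon,\qquad\Big\|\sum_aY_a\Big\|_F\le C\sqrt{KL},\qquad\Big\|\sum_aw_aY_a\Big\|_F\le\frac{C\sqrt K}m\|w\|.\tag{6}$$
The first bound is (F5). For the other two, replace $Y_a$ by zero when $\|z_a\|>2$, which by symmetry keeps its mean zero. The second bound is then (F3). The third is (F4) applied to $\sum_aY_a\otimes Y_a$. Here we use $\mathbb E\langle F,Y_a\rangle^2\le2\|F\|_F^2/m^2$ for symmetric $F$, and $K/m^2\ge L$.

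Since $K\ge m^3$, (6) also gives $K^{-1}\sum_az_az_a^\top\preceq(C/m)I$. We work on this event, on (1), and on the events from (F2) and (F3) used below with $x=CL$. Together they have probability at least $1-\delta$.

*Step 2: two invariants.* Let $v_t=\operatorname{tr}V_t/m$, which is of order $\lambda+t/m$. Then $V_t=v_t(I+E_t)$ with $E_t=v_t^{-1}\sum_{s\le t}Y_{a_s}$. Define
$$h_a=\frac{n_a\mu_a}{\beta\sqrt v},\qquad H=\frac{C_2\sqrt L}\rho .$$
Let $\tau$ be the first time at which $h_1\ge H$, or $T$ if there is none. Up to time $\tau$ we have $h_1\le2H$. We prove by induction that, for $t\le\tau$,
$$\text{(I)}\quad n_b\le(1+\rho)n_1+C_1L/\rho\ \text{ for all }b,\qquad\qquad\text{(II)}\quad\|E_t\|_F\le\gamma:=\frac{c_1}{AL}.$$
Both hold at $t=0$. Since $\beta\sqrt\lambda\ge m^4$ and $S/\mu_1=4A\rho$, (I) implies
$$h_b\le(1+\rho)\frac{\mu_b}{\mu_1}h_1+\epsilon,\qquad\sum_bh_b\le8A\rho h_1+\epsilon\le CA\sqrt L.\tag{7}$$

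Let $y_a=(I+E)^{-1/2}z_a$ and $\kappa_a=\epsilon+\|Ez_a\|$. Under (II), we have $\kappa_a\le3\gamma$ and $|\langle y_a,y_b\rangle-\mathbf 1_{a=b}|\le C\kappa_a$ for all $b$. The rescaled index $\sqrt v\,U_a/\beta$ equals $s_a+\langle y_a,g\rangle$, where by (1)
$$s_a=\sum_bh_b\langle y_a,y_b\rangle+O(\epsilon),\qquad\text{so}\qquad|s_a-h_a|\le C\kappa_a\Big(1+\sum_bh_b\Big).\tag{8}$$
Write $p_a$ for the conditional probability of playing $a$ next. Suppose that both invariants hold up to a time $t<\tau$.

*Step 3: (I) holds at time $t+1$.* For $b\ne1$ we have $\mu_b/\mu_1\le1-4\rho$, so (7) gives $h_b\le(1-3\rho)h_1+\epsilon$. By (8), at any time up to $\tau$ at which both invariants hold,
$$s_1-s_b\ge3\rho h_1-C\gamma(1+A\rho h_1)\ge\rho h_1-C\gamma.\tag{9}$$
Lemma 3 now gives
$$p_b\le e^{C\gamma L}p_1+e^{-10L}\le(1+\rho/2)p_1+e^{-10L}.\tag{10}$$
Sum over rounds, and apply (F2) with parameter $\rho/8$ to arms $b$ and $1$. Since $(1+\rho/8)^2(1+\rho/2)\le1+\rho$, this proves (I).

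*Step 4: (II) holds at time $t+1$.* Call an arm *light* if $\mu_a\le1/m$ and *heavy* otherwise. There are at most $Sm\le m^{3/2}$ heavy arms. By (7) at time $t+1$, they have been played at most $m\beta\sqrt v\sum_ah_a\le CmA\beta\sqrt{Lv}$ times in total. As $v\ge\lambda$, they contribute at most $CA\epsilon$ to $\|E_{t+1}\|_F$.

Now consider any time up to $t$. A light arm has $h_a\le2\epsilon$ by (7), and hence $|s_a|\le CA\sqrt L\,\kappa_a$ by (8). For light $a,b$, Lemma 3 gives
$$p_b\le e^{CAL(\kappa_a+\kappa_b)}p_a+e^{-10L},$$
and the exponent is at most one. Some light arm has probability at most $2/K$, so all have probability at most $C/K$. Consequently
$$|p_a-p_b|\le CAL(\kappa_a+\kappa_b)/K .$$

The key point is that $\kappa_a$ is much smaller on average than its worst-case bound $3\gamma$:
$$\frac1K\sum_a\kappa_a^2\le2\epsilon^2+\frac Cm\|E\|_F^2\le C\epsilon^2 .$$
Let $\bar p\le2/K$ be the mean probability of the light arms. Then $\sum_{\rm light}(p_a-\bar p)^2\le C(AL\epsilon)^2/K$. By (6) and $K\ge m^3$,
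$$\Big\|\sum_{\rm light}p_aY_a\Big\|_F\le\frac CK\big(\sqrt{KL}+m^{3/2}\big)+\frac{CAL\epsilon}m\le\frac{CAL\epsilon}m .$$

Since $v_{t+1}\ge c(t+1)/m$, the conditional means of the light plays contribute at most $CAL\epsilon$ to $\|E_{t+1}\|_F$. By (F3), their fluctuations contribute at most $C\sqrt{(t+1)L}/v_{t+1}\le C\sqrt{mL/\lambda}\le\epsilon$. Altogether $\|E_{t+1}\|_F\le CAL\epsilon\le\gamma$, which completes the induction.

*Step 5: the bound on $\tau$.* Summing (10) over arms gives $p_1\ge1/(2K)$ before time $\tau$. By (F2) and $h_1\le2H$, at time $\tau$,
$$\frac\tau{4K}-CL\le n_1\le\frac{C\beta}\Delta\sqrt{L(\lambda+\tau/m)} .$$
With $\lambda=\beta^2m^4$ and $m^3\le K$, this gives $\tau\le C\beta^2LK^2/(m\Delta^2)$.

*Step 6: only arm 1 is played after $\tau$.* Suppose that $\tau<T$, and let $V,v,\bar\theta$ denote values at time $\tau$. By (7), (8) and (9), for $b\ne1$,
$$\langle\bar\theta,z_1-z_b\rangle\ge\frac{(C_2\sqrt L-1)\beta}{\sqrt v},\qquad\langle\bar\theta,z_1\rangle\le\frac{3H\beta}{\sqrt v}\le\mu_1 .$$
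After $k$ further plays of arm 1, the noiseless estimate is
$$\bar\theta+\frac{k(\mu_1-\langle\bar\theta,z_1\rangle)}{1+k\|z_1\|^2_{V^{-1}}}\,V^{-1}z_1 .$$
The coefficient is nonnegative, and $(z_1-z_b)^\top V^{-1}z_1>0$. So the lead of arm 1 does not shrink.

By (1), each later index differs from its noiseless value by at most $C\beta\sqrt{L/v}$, with $C$ independent of $C_2$. For large $C_2$, induction on $k$ shows that arm 1 is played in every remaining round. Hence $\mathrm{Regret}(T)\le\tau$. ∎

The instance of Theorem 1(b) belongs to this class, with $S=\Delta=1$. So the separation persists when all contexts have the same norm.

## 5 Discussions

On the classes studied here, the linear regret of CBRAP comes from its exploration rule. Without payoffs, optimism settles on the arms that touch the smallest enclosing ellipsoid. Sampling can reach any vertex of the convex hull, and a logarithmic-dimensional projection keeps the best arm a vertex.

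The results compare two least-squares rules and are not minimax claims. A learner that ignores the contexts and estimates each arm separately has regret $O(K\log T/\Delta)$, which is below both of our upper bounds. We have not shown that the quasi-polynomial factor in Theorem 2 or the factor $K^2$ in Theorem 3 is necessary for TSRAP. We also make no claim for changing arm sets, or for arbitrary contexts combined with arbitrary payoffs. A natural next case is arbitrary contexts with several equally good arms, where the potential $\Phi$ of Lemma 2 has no evident monotone analogue.
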